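\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Decoding fixed-rate Reed-Muller codes at low noise: adversarial errors and maximum-likelihood performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider long binary Reed-Muller codes of length $n$, distance $d$, and fixed rate $0<R<1$. Dumer's recursive algorithm corrects most error patterns of weight about $(d\ln d)/2=n^{1/2+o(1)}$. We give a deterministic polynomial-time decoder that corrects most patterns of weight $n^{0.811}$, even after an adversary who sees the pattern removes any of its errors and adds $(1/2-\varepsilon)d$ new ones. The constant $1/2$ is optimal. On a binary symmetric channel with transition probability $p\le n^{-0.189}$, its block error probability is $1+o(1)$ times that of maximum-likelihood decoding. A randomized recursive decoder of complexity $O(n\log n)$, whose coins are hidden from the adversary, withstands the same attack at weight $n^{0.72}$. This last result uses the recent bound $9/4$ on the exponent of matrix multiplication.
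\end{abstract}

\section{Introduction}

Let $P_a$ be the space of Boolean polynomials of degree at most $a$. The Reed-Muller (RM) code $\RM{m}{r}$ consists of the tables of values of the polynomials of $P_r$ on $\F_2^m$. Its length and distance are
\[
n=2^m,\qquad d=2^{m-r},
\]
and its dual is $\RM{m}{m-r-1}$ \cite{mac}. In the Plotkin construction a codeword is written as $(u,u+v)$, with $u\in\RM{m-1}{r}$ and $v\in\RM{m-1}{r-1}$. The code is invariant under affine permutations of $\F_2^m$. If the rate tends to $R\in(0,1)$, then $r/m\to1/2$ and $d=n^{1/2+o(1)}$.

We identify a binary word with its support. A set $W\subseteq\F_2^\ell$ is an \emph{$a$-dependency} if every polynomial of $P_a$ sums to zero on $W$. Such sets are the words of $\RM{\ell}{\ell-a-1}$, so a nonempty one has at least $2^{a+1}$ points. The $a$-dependencies contained in a set $Z$ form a linear space of dimension
\[
\nu_a(Z)=|Z|-h_a(Z),\qquad h_a(Z)=\dim (P_a|_Z).
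\]
Their union $C_a(Z)$ is the \emph{core} of $Z$. We call $Z$ \emph{$a$-independent} if its core is empty. A point $x\in Z$ lies outside the core if and only if some polynomial of $P_a$ equals $1$ at $x$ and $0$ on the rest of $Z$. We will use the known bound \cite{wei,kee,ben}
\begin{equation}
|Z|\ge 2^j\ \Longrightarrow\ h_a(Z)\ge\binom{j}{\le a}. \label{wei}
\end{equation}
Since $\nu_a$ is monotone under inclusion, it follows that
\begin{equation}
|Z|\le 2^j\ \Longrightarrow\ \nu_a(Z)\le\binom{j}{>a}. \label{wei2}
\end{equation}
Below, $\log$ is the binary logarithm and $H$ is the binary entropy. Complexity counts operations on words of $O(\log n)$ bits.

\section{Background}

\emph{Bounded distance decoding} corrects all patterns of weight below $d/2$, and takes $O(n\log n)$ operations for RM codes \cite{lit,kab}. Dumer \cite[Theorem 4]{dum} showed that at fixed rate, \emph{recursive decoding} of the same complexity corrects most patterns of weight up to $d(\ln d-\ln 2m)/2$. \emph{Maximum-likelihood} (ML) \emph{decoding} achieves capacity \cite{as}, but no efficient implementation of it is known.

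The best polynomial-time results at fixed rate come from \emph{algebraic decoding}. Building on \cite{asw}, Saptharishi, Shpilka, and Volk \cite{ssv} correct every $a$-independent pattern in the code $\RM{m}{m-2a-2}$; see also \cite{kop}. Together with the recent erasure bound of Hassani, Kudekar, Mondelli, and Urbanke \cite[Corollary 3.2]{has}, this covers most patterns of weight $n^{H(1/4)-o(1)}$, where $H(1/4)=0.8112\ldots$ However, independence is destroyed by $O(\sqrt d)$ errors that fill an affine subspace. So the guarantee is lost against an adversary with $O(\sqrt d)$ errors. On the binary symmetric channel BSC$(p)$, it fails to apply with probability at least $p^{O(\sqrt d)}$.

\emph{Mixtures of random and adversarial errors} were studied by Brakensiek, Chen, Dhar, and Zhang \cite{bra} for Reed-Solomon and related codes over large alphabets. Abbe, Sandon, and Sprumont \cite{ass} follow a random-error stage by a worst-case stage to decode tensor products of RM codes.

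Our goal is to remove the random errors from an RM code at no asymptotic cost to its worst-case radius $d/2$. At fixed rate, we do so up to the weight $n^{0.811}$. We also show that in this range the error probability of ML decoding, which is $p^{(1/2+o(1))d}$, can be reached in polynomial time up to a factor $1+o(1)$. The decoders have two steps:

1. \emph{clean} the received word, so that little more than the core of the error pattern remains;

2. \emph{decode} the remaining errors by a worst-case algorithm.

\section{Decoding}

\subsection{Locating the errors}

Let $y$ be a word of $\RM{\ell}{\ell-s-1}$ corrupted by an error pattern $T$. This code has distance $2^{s+1}$. We assume that $s$ is large and split it unevenly:
\begin{equation}
b=\lceil s/2+s^{2/3}\rceil,\qquad a=s-b. \label{ab}
\end{equation}
For $u\in P_a$ and $g\in P_b$, the product $ug$ is a parity check. Therefore the receiver knows the bilinear form
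\[
\langle u,g\rangle=\sum_x y(x)u(x)g(x)=\sum_{x\in T}u(x)g(x).
\]
Let $J=\{g\in P_b:\langle u,g\rangle=0\text{ for all }u\in P_a\}$, and let $S$ be the set of common zeros of $J$. To \emph{clean} $y$ is to flip its symbols on $S$. This is the method of error-locating pairs \cite{duu}, applied to RM codes in \cite{ssv,kop}. We need its behavior on patterns that are not independent.

\begin{lemma}[cleaning]\label{clean}
Let $T$ be any error pattern and $Z=C_a(T)$. The cleaned word has at most $2|Z|$ errors. If $|Z|\le2^{s+4}$, it has at most $|Z|+o(2^s)$ errors.
\end{lemma}

\begin{proof}
By linear duality, $x\in S$ if and only if there is $u_x\in P_a$ with $\langle u_x,g\rangle=g(x)$ for all $g\in P_b$. For $x\in T\setminus Z$, we can take a polynomial equal to $1$ at $x$ and $0$ on the rest of $T$. Thus $T\setminus Z\subseteq S$, and the remaining errors lie in $Z\cup X$, where $X=S\setminus T$.

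Given distinct $x,z\in S$, take $\lambda\in P_1$ with $\lambda(x)=0$ and $\lambda(z)=1$. Since $a+1\le b$,
\[
u_x(z)=\langle u_z,\lambda u_x\rangle=\langle u_x,\lambda u_z\rangle=\lambda(x)u_z(x)=0.
\]
In particular, $u_x$ vanishes on $T\setminus Z$ for $x\in X$. Also $\langle u_x,u_z\rangle=u_z(x)=0$ and $\langle u_x,u_x\rangle=\langle u_x,1\rangle=1$. So the vectors $u_x|_Z$, $x\in X$, are orthonormal, and $|X|\le|Z|$.

For $x\in X$, the set $\{x\}\cup\{z\in Z:u_x(z)=1\}$ is a $b$-dependency. These dependencies are linearly independent. If $|Z|\le 2^{s+4}$, then (\ref{wei2}) and Chebyshev's inequality give $|X|\le\nu_b(Z\cup X)\le\binom{s+5}{>b}=o(2^s)$.
\end{proof}

In the monomial bases, the form has a matrix with at most $K=\binom{\ell}{\le b}$ rows and columns. One fast M\"obius transform, of complexity $O(\ell2^\ell)$, yields all the sums that occur as entries. Deterministically, we find a basis of $J$ and its common zeros in $O(2^{3\ell})$ operations.

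For \emph{fast cleaning} we use the theorem that the exponent of matrix multiplication is at most $9/4$ over every field (\cite{oai} over $\mathbb C$, \cite{dog} in general). By \cite{iba}, a basis of $J$ is then found in $O(K^{2.251})$ operations. We draw $7m$ random elements of $J$ and evaluate them together, by one transform on $7m$-bit words. A point outside $S$ is a zero of all of them with probability $n^{-7}$. In our applications $K=n^{\Omega(1)}$, so the complexity is
\begin{equation}
O(\ell2^\ell+K^{2.251}). \label{cost}
\end{equation}

\subsection{Decoding with a list}

The next lemma uses a halving argument of the kind found in \cite{gkz}.

\begin{lemma}[list]\label{list}
All words of $\RM{m}{r}$ at distance less than $3d/4$ from a given word can be found in $O(n^3\log n)$ operations.
\end{lemma}

\begin{proof}
The cases $r=0$ and $r=m$ are trivial. Otherwise, let a codeword $(u,u+v)$ differ from the halves $y',y''$ of the given word in $t',t''$ positions, where $t'+t''<3d/4$. We try both orders of the halves, so assume $t'\le t''$. The codes of $u$ and $v$ have distances $d/2$ and $d$.

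Suppose $t'\ge d/4$. Since $t'<3d/8$, the word $u$ is on the recursive list for $y'$. Since $t''<d/2$, bounded distance decoding of $y''+u$ gives $v$. Suppose $t'<d/4$. Then bounded distance decoding of $y'$ gives $u$, and $v$ is on the recursive list for $y''+u$.

We try both cases and discard the candidates that are too far. There are four recursive calls, so the lists have size $O(4^m)$. The complexity satisfies $c_m\le4c_{m-1}+O(m8^m)$.
\end{proof}

The deterministic \emph{algorithm $\Phi$} is as follows.

\medskip
\noindent\textbf{1.} Clean the received word $y$, with $\ell=m$ and $s=m-r-1$.

\noindent\textbf{2.} List the codewords at distance less than $3d/4$ from the cleaned word.

\noindent\textbf{3.} Output a member of the list closest to $y$, or zero if the list is empty.

\subsection{Recursive decoding for codes $\RM{m}{r}$}

Now let $r/m\to1/2$. For an integer $j\ge0$ put
\[
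j'=\min\{\max(j-\lceil\log m\rceil,0),\ \lfloor m/10\rfloor\},\qquad
\ell_j=\lfloor0.714m-2.25j'\rfloor .
\]
A node of type $(i,j)$ decodes the code $\RM{m-i}{r-j}$. The randomized \emph{algorithm $\Psi$} is as follows.

\medskip
\noindent\textbf{1.} Permute the positions by a uniformly random affine permutation. Decode the result at the root, which has type $(0,0)$, and undo the permutation.

\noindent\textbf{2.} A node of type $(i,j)$ receives a word $(y',y'')$. If $i=\min(m-\ell_j,\lfloor3m/8\rfloor)$, it is an \emph{end node}; go to 3. Otherwise:

\textbf{2.1.} Decode $y'$ at a node of type $(i+1,j)$, obtaining $u$.

\textbf{2.2.} Decode $y''+u$ at a node of type $(i+1,j+1)$, obtaining $v$.

\textbf{2.3.} Return $(u,u+v)$.

\noindent\textbf{3.} Cut the input into consecutive blocks of length $2^{\ell_j}$. Apply fast cleaning to each block, regarded as a corrupted word of $\RM{\ell_j}{r-j'}$. Return the bounded distance decoding of the whole cleaned input.

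\medskip
The stopping depth is nondecreasing in $j$, so every branch reaches an end node.

\medskip
\noindent\textit{Qualitative analysis.} In contrast to \cite{dum}, the block $u$ is found before $v$. The two noisy halves are never added. As long as earlier decisions are correct, a node sees only the channel errors in its own positions. Each step 2.2 lowers the order, which allows shorter blocks and smaller matrices in step 3. For both algorithms, the main task is to show that the adversary cannot draw many random errors into the core.

\section{Summary of results}

Fix $\varepsilon>0$ and let $m\to\infty$. A set $E$ represents the random errors. An adversary who knows $E$ and the transmitted codeword chooses the actual pattern $T$, and is charged only for $T\setminus E$.

\begin{theorem}\label{adv}
Let $r/m\to\rho\in(0,1)$ and $t\le n^\tau$, where $\tau<H((1-\rho)/2)$ is fixed. All but a vanishing fraction of the sets $E$ of size $t$ have the following property. Algorithm $\Phi$, of complexity $O(n^3\log n)$, corrects every pattern $T$ with
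\begin{equation}
|T\setminus E|\le(1/2-\varepsilon)d. \label{budget}
\end{equation}
It also corrects every pattern with $|T\setminus E|\le(3/4-\varepsilon)d$ for which the transmitted codeword is the unique closest one.
\end{theorem}

At fixed rate we can take $\tau=0.811$. No decoder allows $d/2$ in (\ref{budget}), since the two halves of a word of weight $d$ have the same syndrome.

We next consider BSC$(p)$ with equiprobable codewords and no adversary. Let $P_\Phi$ and $P_{\rm ML}$ be the block error probabilities of $\Phi$ and of ML decoding.

\begin{theorem}\label{ml}
Let $r$ and $\tau$ be as in Theorem \ref{adv}, and let $0<p\le n^{\tau-1}$. Then for large $m$,
\[
P_{\rm ML}\le P_\Phi\le(1+p^{d/5})P_{\rm ML},\qquad P_{\rm ML}=p^{(1/2+o(1))d}.
\]
\end{theorem}

The remaining results keep the complexity order of \cite{dum}. They rely on the matrix multiplication bound used in (\ref{cost}).

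\begin{theorem}\label{fast}
Let $r/m\to1/2$ and $t\le n^{0.72}$. Algorithm $\Psi$ has complexity $O(n\log n)$. For all but a vanishing fraction of the sets $E$ of size $t$, it corrects each pattern $T$ satisfying (\ref{budget}) with probability at least $1-n^{-0.004}$ over its own random choices.
\end{theorem}

\begin{corollary}\label{avg}
Let $r/m\to1/2$ and $0<p\le n^{-0.35}$. On BSC$(p)$, there is a randomized decoder with average complexity $O(n\log n)$ and block error probability at most $(1+p^{d/5})P_{\rm ML}$.
\end{corollary}

\section{Proofs}

\subsection{Unions of independent sets}

We first show that a union of a few independent sets becomes nearly independent after a small increase in degree.

\begin{lemma}\label{union}
If $Z\subseteq\F_2^\ell$ is a union of $k$ sets, each $a$-independent, then for every integer $D\ge1$,
\[
\nu_{a+2D}(Z)\le(k+1)\,\ell\,|Z|/D^2 .
\]
\end{lemma}

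We use the following classical facts. Let $\mathbb L=\F_4((\pi))$ be the field of Laurent series, with $|\pi|=1/2$, and let $V$ be an $\mathbb L$-space of dimension $N$. Any two ultrametric norms $\alpha,\beta$ on $V$ have a common orthogonal basis $e_1,\dots,e_N$. This means that $\alpha(\sum c_ie_i)=\max|c_i|\alpha(e_i)$, and likewise for $\beta$. The formula
\[
\dist^2(\alpha,\beta)=\sum_i\log^2\bigl(\alpha(e_i)/\beta(e_i)\bigr)
\]
makes the set of norms a complete CAT(0) space, the extended Bruhat-Tits building, on which $GL(V)$ acts by isometries \cite{gol,par}. In a complete CAT(0) space, the sum of squared distances to finitely many points has a unique minimizer. Also, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides \cite{stu}.

As in Enflo \cite{enf}, the last property extends to cubes. For any map of $\{0,1\}^\ell$ into the space, the mean squared distance between images of opposite vertices is at most $\ell$ times the largest squared length of an edge. To see this, use induction on $\ell$ and the quadrilaterals $(x,0),(\bar x,0),(\bar x,1),(x,1)$.

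\begin{proof}[Proof of Lemma \ref{union}]
Let $V=\mathbb L^Z$ and $N=|Z|$. For $f\in\F_4^Z$, let $\deg f$ be the least degree of a polynomial over $\F_4$ that represents $f$, with $\deg0=-\infty$. Passing from $\F_2$ to $\F_4$ does not change the ranks $h_i(Z)$. For $v=\sum_jv_j\pi^j$ with $v_j\in\F_4^Z$, define the ultrametric norm
\[
\alpha(v)=\max_j2^{\deg v_j-j}.
\]

\emph{A nearby diagonal norm.} The group $G=(\F_4^*)^\ell$ acts on $V$ by $(gv)(z)=\chi_z(g)v(z)$, where $\chi_z(g)=\prod_i g_i^{z_i}$. If $g$ has only one coordinate different from $1$, then $g$ and $g^{-1}$ are multiplications by polynomials of degree one. Hence $1/2\le\alpha(gv)/\alpha(v)\le2$ for $v\ne0$, and $\dist^2(\alpha,g\alpha)\le N$.

Take independent uniform $g,g'\in G$. Form a cube by choosing each coordinate from $g$ or from $g'$, and apply its vertices to $\alpha$. Opposite vertices are again independent and uniform in $G$. The cube inequality gives
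\[
\mathbb E\,\dist^2(\alpha,g\alpha)=\mathbb E\,\dist^2(g'\alpha,g\alpha)\le\ell N .
\]
Let $\beta$ minimize $\mathbb E\,\dist^2(\beta,g\alpha)$. By uniqueness $\beta$ is $G$-invariant, and therefore $\dist^2(\beta,\alpha)\le\ell N$. Let $1_z$ be the indicator of $z$. The characters $\chi_z$ are distinct and $|G|$ is odd, so $v(z)1_z=\sum_g\chi_z(g)^{-1}gv$. Invariance and the ultrametric inequality now give
\begin{equation}
\beta(v)=\max_{z\in Z}|v(z)|\,\beta(1_z). \label{diag}
\end{equation}
Put $\eta=\ell N/D^2$. In a common orthogonal basis, at most $\eta$ vectors have $|\log(\alpha/\beta)|>D$. The others span a subspace $V_0$ of codimension at most $\eta$, on which $2^{-D}\beta\le\alpha\le2^D\beta$.

\emph{Few points are heavy.} Call $z$ heavy if $\beta(1_z)>2^{a+D}$. Let $B$ be the set of heavy points in one of the $k$ independent sets. For $z\in B$, choose $f_z\in P_a|_Z$ that agrees with $1_z$ on $B$. If $v=\sum_{z\in B} c_zf_z$ and $c=\max|c_z|>0$, then $\alpha(v)\le2^ac$, while $\beta(v)>2^{a+D}c$ by (\ref{diag}). So $v\notin V_0$. Hence $|B|\le\eta$, and there are at most $k\eta$ heavy points in all.

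\emph{Conclusion.} Let $Q$ be a complement in $\F_4^Z$ of the functions of degree at most $a+2D$. Then $\dim Q=\nu_{a+2D}(Z)$. If this exceeds $(k+1)\eta$, the $\mathbb L$-span of $Q$ contains a nonzero $v\in V_0$ that vanishes at all heavy points. Scale $v$ so that $\max|v(z)|=1$. Then $\beta(v)\le2^{a+D}$ by (\ref{diag}). The coefficient $v_0$ is a nonzero element of $Q$, so $\alpha(v)>2^{a+2D}$. This contradicts $v\in V_0$.
\end{proof}

\subsection{Counting dependencies}

In this subsection $\delta\in(0,1/2)$ is fixed, $\ell$ is large, and $\delta\ell\le a\le\ell/2$. Implied constants depend only on $\delta$. Put
\[
\Gamma=\ell-\log\binom{\ell}{\le a},
\]
and let $A_w$ be the number of $a$-dependencies of size $w$ in $\F_2^\ell$. We call $w$ \emph{small} if $\log w\le2a+\ell^{4/5}$.

\begin{lemma}\label{count}
For all $w\ge1$, we have $\log A_w\le w(\Gamma+O(\ell^{4/5}))$. For small $w$, we have $\log A_w\le O(w\ell^{4/5})$.
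\end{lemma}

\begin{proof}
We may assume $w\ge2^{a+1}$. Put $D=\lceil\ell^{4/5}\rceil$, $k=\lceil\ell^{2/5}\rceil$, and $a'=a-1-2D\ge\delta\ell/2$. Let $j$ be the least integer with $\binom j{\le a'}>w$, or $j=\ell$ if that integer exceeds $\ell$. We will prove
\begin{equation}
\log A_w\le w\,(j-\log w+O(D)). \label{enc}
\end{equation}

This implies both claims. Indeed, the function $\gamma(i)=i-\log\binom i{\le a'}$ has increments in $[0,1]$. Since $\binom{j-1}{\le a'}\le w$, we have $j-\log w\le1+\gamma(j-1)$. The first claim follows from $\gamma(\ell)\le\Gamma+O(D)$. For the second, note that $\binom{2a'}{a'}\ge4^{a'}/(\ell+1)$ and that $\binom{i+1}{a'}\ge(1+\delta/2)\binom i{a'}$ for $2a'\le i<\ell$. So a small $w$ has $j\le2a'+O(D)$. As $\gamma(2a')\le1$, we get $\gamma(j-1)=O(D)$.

If $j+D\ge\ell$, then (\ref{enc}) follows from $A_w\le(3\cdot2^\ell/w)^w$. Otherwise we give a short description of a dependency $W$ of size $w$. Put $i_e=\min(j+(e+1)D,\ell)$ for $e\ge0$, and let $q\le\ell^{1/5}$ be the first index with $i_q=\ell$. The \emph{prefix at level $e$} of a point consists of its first $i_e$ coordinates.

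\emph{Separating the points.} After a random linear change of coordinates, the expected number of points of $W$ that share their level $0$ prefix with another point of $W$ is at most $w^22^{-i_0}\le w2^{-D}$. Record a change of coordinates that meets this bound, and record these points in full. This takes $O(w)$ bits. The remaining points form a set $W'$ with distinct prefixes at every level.

\emph{Open and closed points.} At each level $e=1,\dots,q$, remove from the set of prefixes of $W'$ a maximal $a'$-independent subset, and repeat until $k$ subsets have been removed. A point is \emph{open} at this level if its prefix was removed, and \emph{closed} otherwise. The sizes of the subsets do not increase, so the last one, $Y_e$, has at most $w/k$ elements. Record all the $Y_e$, in $O(q\ell w/k)=O(wD)$ bits.

Let $\overline Y_e\subseteq\F_2^{i_e}$ be the set of common zeros of the polynomials of $P_{a'}$ that vanish on $Y_e$. By maximality of $Y_e$, it contains the prefixes of all closed points. Also $h_{a'}(\overline Y_e)=|Y_e|<\binom j{\le a'}$, so $|\overline Y_e|<2^j$ by (\ref{wei}).

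\emph{Labels.} For $x\in W'$, let $\sigma(x)$ be the highest level at which $x$ is closed, or $0$ if there is none. The label of $x$ consists of $\sigma(x)$ and the prefix of $x$ at level $\sigma(x)+1$. Distinct points have distinct labels. Given the $Y_e$, there are at most $(q+1)2^{j+2D}$ possible labels. So the set of labels can be recorded in $w(j-\log w+O(D))$ bits.

\emph{The other coordinates.} The labels give all prefixes at level $1$. Suppose that all prefixes at level $e\ge1$ are known, and let $i_e<c\le i_{e+1}$. The coordinate $x_c$ is still unknown only for points with $\sigma(x)<e$. These points are open at level $e$. For every polynomial $g$ of degree at most $a-1$,
\[
\sum_{x\in W}x_c\,g(x_1,\dots,x_{i_e})=0 .
\]
Two solutions of this linear system differ by an $(a-1)$-dependency among the prefixes of the open points. These prefixes form a union of $k$ sets that are $a'$-independent, and $a-1=a'+2D$. By Lemma \ref{union}, $(k+1)\ell w/D^2$ bits suffice to select the true solution. Over all $c$, this takes $O(k\ell^2w/D^2)=O(wD)$ bits, which proves (\ref{enc}).
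\end{proof}

Now let $a$ be given by (\ref{ab}). Then every $w=O(2^s)$ is small. Call a set $E\subseteq\F_2^\ell$ \emph{typical} if every nonempty $a$-dependency $W$ satisfies
\[
|W\cap E|\le(1-\delta/4)|W|,\qquad\text{and}\qquad |W\cap E|\le\ell^{-1/6}|W|\ \text{ if $|W|$ is small}.
\]
Call a random set $E$ \emph{$p$-sparse} if $\Pr[U\subseteq E]\le p^{|U|}$ for every $U$. The error pattern of BSC$(p)$ is $p$-sparse, and so is a uniformly random set of $t\le pn$ positions. The property is kept under restriction to an affine subspace.

\begin{lemma}\label{typ}
\emph{(a)} If $\log(1/p)\ge\Gamma+\delta\ell$, then a $p$-sparse set is typical with probability at least $1-2^{-2^a}$.

\emph{(b)} Let $E$ be typical, let $T$ be any pattern, and put $\phi=|T\setminus E|$. Then $|C_a(T)|\le4\phi/\delta$, and cleaning leaves at most $8\phi/\delta$ errors. If $\phi\le2^{s+3}$, it leaves at most $\phi+o(2^s)$ errors.
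\end{lemma}

\begin{proof}
(a) Since $\Gamma\le\ell$, Lemma \ref{count} gives
\begin{equation}
A_w\le8^{-w}p^{-\theta w} \label{aw}
\end{equation}
with $\theta=1-\delta/4$ for all $w$, and with $\theta=\ell^{-1/6}$ for small $w$. A fixed set of size $w$ contains more than $\theta w$ points of $E$ with probability at most $2^wp^{\theta w}$. The union bound gives $2\sum_{w\ge2^{a+1}}4^{-w}\le2^{-2^a}$.

(b) Let $Z=C_a(T)$. A uniformly random $a$-dependency in $T$ contains each point of $Z$ with probability $1/2$. Averaging the first typicality condition, we get $|Z\cap E|\le(1-\delta/4)|Z|$. So $|Z|\le4\phi/\delta$. If $\phi\le2^{s+3}$, all dependencies in $T$ therefore have small size. Averaging the second condition gives $|Z|\le\phi/(1-\ell^{-1/6})$. Now apply Lemma \ref{clean}.
\end{proof}

\subsection{Analysis of algorithm $\Phi$}

Here $\ell=m$, $d=2^{s+1}$, and $\Gamma/m\to1-H((1-\rho)/2)$. So Lemma \ref{typ} applies to all $p\le n^{\tau-1}$, with some fixed $\delta>0$.

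\begin{proof}[Proof of Theorem \ref{adv}]
Let $E$ be typical and let $f$ be transmitted. If $|T\setminus E|\le(3/4-\varepsilon)d$, then $f$ is on the list by Lemma \ref{typ}(b). This proves the second claim.

Under (\ref{budget}), the cleaned word is at distance less than $d/2$ from $f$. Any other member $f+W$ of the list thus has $d\le|W|<5d/4$. The codeword $W$ is an $a$-dependency of small size, so
\[
|W\cap T|\le|T\setminus E|+|W\cap E|\le(1/2-\varepsilon+o(1))d<|W|/2 .
\]
Hence $f+W$ is farther from $y$ than $f$ is. The complexity follows from Lemma \ref{list}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ml}]
We first show that for fixed $0<c<1$,
\begin{equation}
\Pr[\,|C_a(T)|\ge cd\,]\le p^{(c-o(1))d}. \label{tail}
\end{equation}
By (\ref{aw}), $T$ contains a dependency of size at least $4d/\delta$ with probability at most $p^d$. Suppose that it contains none, and that $|C_a(T)|\ge cd$. Fix an integer $q\ge1$. On average, $q$ random dependencies in $T$ cover a fraction $1-2^{-q}$ of the core. So $T$ contains $q$ dependencies, each of size below $4d/\delta$, whose union has at least $(1-2^{-q})cd$ points. By Lemma \ref{count}, the number of such $q$-tuples in $\F_2^m$ is at most $2^{O(qdm^{4/5})}=p^{-o(d)}$. Each lies in $T$ with probability at most $p^{(1-2^{-q})cd}$. Since $q$ is arbitrary, (\ref{tail}) follows.

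Next, fix a codeword $W$ of weight $d$ and a half $W_0$ of its support. Pair each transmission $(f,T)$ having $T\cap W=W_0$ with $(f+W,T+W)$. The two are equally likely and give the same received word, so any decoder fails on at least one. Thus $P_{\rm ML}\ge(p(1-p))^{d/2}$. Conversely, for any fixed $c<1/2$, cleaning followed by bounded distance decoding succeeds when $|C_a(T)|<cd$, by Lemma \ref{clean}. With (\ref{tail}), this gives $P_{\rm ML}=p^{(1/2+o(1))d}$.

Finally, let $\mathcal B$ be the set of patterns whose core has at least $0.74d$ points. Let $f^*$ be the ML decision for a received word $y$. If $y+f^*\notin\mathcal B$, then $f^*$ is on the list by Lemma \ref{clean}, and the output of $\Phi$ is as likely as $f^*$. Summing the joint probabilities of $(f^*,y)$ over the remaining words $y$, we get
\[
P_\Phi-P_{\rm ML}\le\Pr[T\in\mathcal B]\le p^{0.73d}\le p^{d/5}P_{\rm ML}.\qedhere
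\]
\end{proof}

\subsection{Analysis of algorithm $\Psi$}

\begin{proof}[Proof of Theorem \ref{fast}]
\emph{Parameters.} For $\xi=j'/m\in[0,0.1]$, put
\[
\lambda=0.714-2.25\xi,\qquad\mu=0.107-0.625\xi,\qquad\kappa(\xi)=\lambda H(\mu/\lambda).
\]
Up to $o(m)$, a block in step 3 has $\ell=\lambda m$, $a=b=\mu m$, $\log K=\kappa m$, and $\Gamma=(\lambda-\kappa)m$. The function $\kappa$ is concave, and
\begin{equation}
\kappa(0)=0.43517\ldots,\qquad\kappa'(0)=-2.092\ldots,\qquad\kappa(0.1)=0.21506\ldots \label{num}
\end{equation}
The convex function $\lambda-\kappa$ is below $0.2789$ at both endpoints, hence on the whole interval. So Lemma \ref{typ} applies with $p=n^{-0.28}$ and $\delta=10^{-3}$. There are $2^{O(m^2)}$ affine subspaces, while $a\ge0.04m$. Thus almost every $E$ is typical on every affine subspace of dimension $\ell_j$, for every $j$. Fix such an $E$ and a pattern $T$ satisfying (\ref{budget}).

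\emph{Correctness.} A node of type $(i,j)$ has code distance $d^*=2^{j-i}d$. Let $\phi$ be the number of points of $T\setminus E$ that the permutation sends to its positions. A random affine permutation maps two distinct points to a uniform pair of distinct points. So $\operatorname{Var}\phi\le\mathbb E\phi\le(1/2-\varepsilon)2^{-i}d$. By Chebyshev's inequality, the bound
\begin{equation}
\phi\le(1/2-\varepsilon)2^{-i}d+d^*/m \label{load}
\end{equation}
fails with probability at most $m^22^i4^{-j}/d$. There are at most $\binom ij$ nodes of type $(i,j)$. The sum over all nodes is at most
\[
\frac{m^2}d\sum_{i\le3m/8}(5/2)^i\le n^{-0.0042+o(1)} .
\]
Fast cleaning finds all its sets $S$ correctly except with probability $n^{-6}$. Assume that neither kind of failure occurs.

Take the end nodes in the order of decoding. By induction the earlier ones are correct, so the errors at the current node are those of $T$ in its positions. If $j>\lceil\log m\rceil$, then (\ref{load}) gives $\phi\le2d^*/m$. Summing Lemma \ref{typ}(b) over the blocks, we see that at most $8\phi/\delta=o(d^*)$ errors remain. If $j\le\lceil\log m\rceil$, the node is a single block with $2^{s+1}=2^{-i}d$, and (\ref{load}) gives $\phi\le2^{s+3}$. Then at most $\phi+o(2^s)\le(1/2-\varepsilon+o(1))d^*$ errors remain. In both cases bounded distance decoding succeeds.

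\emph{Complexity.} The end nodes partition the positions. So everything except the terms $K^{2.251}$ in (\ref{cost}) takes $O(n\log n)$ operations. We sum these terms over three groups of end nodes.

Nodes with $j'=\lfloor m/10\rfloor$ contain at most $n^{0.511+o(1)}$ blocks in all. By (\ref{num}), each block costs at most $n^{0.485}$, and the total is $o(n)$.

For all other nodes, $j-\lceil\log m\rceil\le j'\le j$. Concavity and (\ref{num}) then give $K^{2.251}\le n^{0.98}2^{-4.7j}$. A node with $i=m-\ell_j$ is a single block, and $i-j\le0.286m+1.25j+1$. Consider a random branch that takes step 2.2 with probability $1/24$. It ends at this node with probability
\[
(1/24)^j(23/24)^{i-j}\ge n^{-0.018}\,2^{-4.7j}.
\]
These probabilities sum to at most $1$, so such nodes cost at most $n^{0.998}$ in all.

Each remaining node has $i=\lfloor3m/8\rfloor$ and at most $4n^{-0.089}2^{2.25j}$ blocks. Their total cost is at most $4n^{0.891}(1+2^{-2.45})^{3m/8}\le n^{0.983}$.
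\end{proof}

\begin{proof}[Proof of Corollary \ref{avg}]
Cut $y$ into consecutive blocks of length $2^\ell$, where $\ell=\lfloor0.61m\rfloor$. Apply fast cleaning to each, with the code $\RM{\ell}{r}$. Here $(\log K)/m\to0.2665\ldots$ and $\Gamma/m\to0.3434\ldots$, so the total cost is $O(n\log n+n^{0.991})$.

Let $\Sigma$ be the sum of the ranks of the bilinear forms of the blocks. Each error contributes a form of rank one, so every codeword is at distance at least $\Sigma$ from $y$. If the cleaned word is a codeword at distance $\Sigma$ from $y$, output it. It is then an ML decision. Otherwise run $\Phi$. The error probability is at most $P_\Phi$.

By Lemma \ref{typ} with $E=T$, the errors in every block are $a$-independent, except with probability $n2^{-2^a}$. In that case $\Sigma=|T|$, and fast cleaning removes all errors except with probability $n^{-6}$. So $\Phi$ is run with probability $O(n^{-6})$ and adds $o(1)$ to the average complexity.
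\end{proof}

\section{Comparison}

Table 1 lists the guarantees for long codes of fixed rate. A dash means that the cited result gives no guarantee of that kind. Theorem \ref{fast} strengthens the fixed-rate part of \cite[Theorem 4]{dum} at the same complexity order, at the price of randomization. Theorems \ref{adv} and \ref{ml} reach the exponent of \cite{ssv,has} and add two asymptotically optimal guarantees.

\medskip
\noindent Table 1. Decoding of RM codes of fixed rate.\nopagebreak

\medskip
\noindent{\small
\begin{tabular}{|l|l|l|l|l|}\hline
Decoder & Complexity & Random & Added adversarial & Block error\\
 & order & errors & errors & probability\\\hline
Recursive \cite{dum} & $n\log n$ & $n^{1/2+o(1)}$ & -- & $o(1)$\\\hline
Algebraic \cite{ssv,has} & polynomial & $n^{0.811}$ & -- & $o(1)$\\\hline
Algorithm $\Phi$ & $n^3\log n$ & $n^{0.811}$ & $(1/2-\varepsilon)d$ & $(1+o(1))P_{\rm ML}$\\\hline
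Algorithm $\Psi$ & $n\log n$ & $n^{0.72}$ & $(1/2-\varepsilon)d$ & $o(1)$\\\hline
Corollary \ref{avg} & $n\log n$ (average) & $n^{0.65}$ & -- & $(1+o(1))P_{\rm ML}$\\\hline
\end{tabular}}

\section{Concluding remarks}

The linear system used in cleaning is essentially that of \cite{ssv,kop}. Two facts make it robust. The uneven split (\ref{ab}) ensures that cleaning adds only $o(d)$ false errors when the core has at most $d$ points. Lemma \ref{count} ensures that an adversary with $d$ errors can trap only $o(d)$ random errors in the core.

We do not increase the exponent $H(1/4)$ for purely random errors, and we do not treat codes of fixed order. The results are asymptotic, and we make no claim for short lengths. It remains open whether complexity $n\log n$ suffices up to the weight $n^{0.811}$, and whether a constant fraction of errors can be corrected at fixed rate in polynomial time.

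\end{document}
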